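# Fast Rates for Learning Auction Equilibria via Rank Anchoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium bids in a non-truthful auction depend on value distributions that are usually known only through samples. Existing guarantees rest on uniform convergence and decay as $n^{-1/2}$. We show that when values have densities bounded above and below, the optimal rate for learning an ex ante Bayes–Nash equilibrium is $n^{-2/3}$. Our first algorithm, Rank-Anchored Nash Equilibrium (RANE), attains this rate in every auction where a bidder's allocation and payment are nondecreasing in her own bid. A matching lower bound holds already in the two-bidder first-price auction. More precisely, with $K+1$ bids and densities at most $L$, the minimax rate is $\min\{KL/n,\ L^{1/3}n^{-2/3},\ n^{-1/2}\}$. Our second algorithm, Rank-Anchored Gradient Play (RAGP), runs in polynomial time and achieves the same upper bound for Bayes coarse correlated equilibria.

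## 1 Introduction

First-price, all-pay and generalized second-price auctions are not truthful. The right bid depends on how the rivals' values are distributed, so a platform that bids for its clients, or an analyst who predicts revenue, needs a Bayes–Nash equilibrium (BNE). These distributions are rarely known. Following the literature on learning in auctions (Cole and Roughgarden, 2014), we give the learner a fixed sample of value profiles and ask for strategies that form an approximate equilibrium under the true distributions.

The difficulty is that strategies fitted to a sample are judged against the population. The standard remedy is uniform convergence. Fu and Lin (2020) showed that $\tilde O(m/\varepsilon^2)$ samples suffice to estimate the utilities of all monotone strategies in $m$-bidder first-price and all-pay auctions, and hence to learn $\varepsilon$-equilibria. Their matching lower bound concerns estimating all utilities. It leaves open how many samples are needed to find one equilibrium, and in particular whether $\varepsilon^{-2}$ is necessary in the textbook model with bounded densities.

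Chen and Zhang (2026) recently obtained a $1/n$ rate in KL-regularized general-sum games with unknown payoffs. At an equilibrium of the estimated game, each player's strategy is also her estimated best response. The first-order errors in the two values being compared therefore cancel, and the curvature of the KL term leaves only a squared error. Two obstacles separate this argument from auctions. First, an auction has no regularizer, and adding one with weight $1/\eta$ gives a bound of order $1/\eta+\eta/n$, which is again $n^{-1/2}$ at best. Second, the unknown object is the law of the rivals' bids, and its estimation error depends on the strategies that the learner selects.

We overcome both obstacles. The dispersion of a bidder's own value supplies curvature without any change to the game. Prescribing bids as functions of ranks in a held-out sample makes the errors in the rivals' bids independent and unbiased. Our contributions are as follows.

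1. **Fast rates for Bayes–Nash equilibria.** RANE finds an ex ante $\varepsilon$-BNE of any monotone auction from $O(\varepsilon^{-3/2}\log(m/\delta))$ samples, with probability $1-\delta$ and for any number of bids.
2. **The same rate in polynomial time.** RAGP achieves this sample complexity for Bayes coarse correlated equilibria (CCE), using only evaluations of the auction rules.
3. **Matching lower bounds.** The first-price auction requires $\Omega(\varepsilon^{-3/2})$ samples for BNE. In the all-pay auction, our dependence on the number of bids and on the density bound is also optimal up to a constant.

**Organization.** Section 2 defines the problem and Section 3 introduces rank anchoring. Sections 4 and 5 present the two algorithms, and Section 6 gives the lower bounds. Sections 7–9 cover related work, limitations and conclusions. Appendix A contains the proofs.

| Paper | Auctions | Priors | Solution concept | Rate |
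|---|---|---|---|---|
| Fu and Lin (2020) | First-price, all-pay | Any bounded | Interim BNE | $\tilde O(\sqrt{m/n})$ |
| **Theorems 4.3, 5.2** | All monotone | Bounded densities | Ex ante BNE, CCE | $O((\log m/n)^{2/3})$ |
| **Theorem 6.1** | First-price, all-pay | Bounded densities | Ex ante BNE | $\Omega(n^{-2/3})$ |

*Table 1: Rates for $m$ bidders with independent values and a fine bid set. An interim guarantee holds at every value, while an ex ante guarantee averages over the bidder's value. Proposition 6.2 shows that no interim guarantee for all monotone auctions can beat $n^{-1/2}$.*

## 2 Problem Formulation

There are $m\ge2$ bidders, and the possible bids are labeled $0,1,\dots,K$ in increasing order. An auction is given by expected allocations and payments $X_i,P_i:\{0,\dots,K\}^m\to[0,1]$. Bidder $i$ with value $v_i$ has utility $v_iX_i(\boldsymbol b)-P_i(\boldsymbol b)$.

The auction is **monotone** if $X_i$ and $P_i$ are nondecreasing in $b_i$. We assume nothing about their dependence on the other bids. Examples include first-price, all-pay and generalized second-price auctions, Tullock contests, and every winner-pays-bid auction with a monotone allocation rule. Corollary 4.4 treats continuous bids. Throughout, $C$ and $c$ denote positive absolute constants.

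### 2.1 Values and Objectives

Values $v_i\sim F_i$ are independent.

**Assumption 2.1 (Bounded densities).** There are $0<\lambda\le1\le L$ such that each $F_i$ is supported on a subinterval of $[0,1]$, on which its density lies in $[\lambda,L]$.

The quantile function $Q_i=F_i^{-1}$ thus has slope between $1/L$ and $1/\lambda$. A strategy $\sigma_i$ maps values to distributions over bids. We write $V_i(\sigma)$ for the utility of bidder $i$ under the profile $\sigma$, in expectation over all values and bids.

### 2.2 Target Equilibria

**Bayes–Nash equilibrium.** A profile is an ex ante $\varepsilon$-BNE if the following gap is at most $\varepsilon$:
$$\mathrm{Gap}_{\rm NE}(\sigma)=\max_i\sup_{\sigma_i'}\big[V_i(\sigma_i',\sigma_{-i})-V_i(\sigma)\big].$$

**Bayes coarse correlated equilibrium.** Here a mediator draws one of the profiles $\sigma^1,\dots,\sigma^T$ uniformly and independently of the values. A bidder who deviates does not see the draw (Hartline, Syrgkanis and Tardos, 2015). The gap is
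$$\mathrm{Gap}_{\rm CCE}=\max_i\sup_{\sigma_i'}\frac1T\sum_{t=1}^T\big[V_i(\sigma_i',\sigma^t_{-i})-V_i(\sigma^t)\big].$$

### 2.3 Offline Learning Model

The learner knows the auction and receives $2n$ independent profiles from $F_1\times\dots\times F_m$. We split them into two halves of size $n$. Our algorithms need neither $\lambda$ nor $L$. The results are stated in terms of
$$\rho(n)=\min\Big\{\frac{KL}{n},\ \Big(\frac{L}{n^2}\Big)^{1/3},\ \frac1{\sqrt n}\Big\}.$$

## 3 Anchoring to Sample Ranks

### 3.1 The Empirical Game and the Reuse Problem

Let $v_{(1)}<\dots<v_{(n)}$ be bidder $i$'s values in the first half. Define $\hat Q_i(0)=v_{(1)}$ and $\hat Q_i(k/n)=v_{(k)}$, and interpolate linearly. In the **empirical game**, bidders draw independent uniform ranks $r_i\in[0,1]$ and have values $\hat Q_i(r_i)$.

A monotone strategy is described by a vector of thresholds in
$$\mathcal M=\{q\in\mathbb R^K:0\le q_1\le\dots\le q_K\le1\}.$$
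At rank $r$ it bids $\beta_q(r)=\#\{l:q_l<r\}$.

For a profile $\boldsymbol q\in\mathcal M^m$, let $\hat x_i(b)$ and $\hat p_i(b)$ be the expected allocation and payment of bid $b$ in this game. Write $\Delta\hat x_{i,l}=\hat x_i(l)-\hat x_i(l-1)\ge0$, and define other increments in the same way. Up to a term that does not depend on $q_i$, bidder $i$'s empirical utility is
$$\hat V_i(\boldsymbol q)=\sum_{l=1}^K\int_{q_{i,l}}^1\big(\hat Q_i(r)\Delta\hat x_{i,l}-\Delta\hat p_{i,l}\big)\,dr. \tag{1}$$
This is the concave formulation of Kumar, Schneider and Sivan (2024). Each $\hat V_i$ is continuous in $\boldsymbol q$ and concave in $q_i$, and $\mathcal M$ is compact and convex. The game therefore has an equilibrium in $\mathcal M^m$ (Rosen, 1965).

The obvious way to deploy this equilibrium is to use $\hat Q_i(q_{i,l})$ as value thresholds. However, $\boldsymbol q$ was computed from $\hat Q$. The resulting errors in the bid distributions may be biased, and the biases may accumulate across bidders.

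### 3.2 The Rank-Anchored Framework

We use the second half instead, through the sample-ranking device of Hartline, Kleinberg and Malekian (2011) and Hartline and Taggart (2019). Let $k_i(v)\in\{0,\dots,n\}$ count bidder $i$'s second-half samples below $v$. Under the **rank-anchored strategy** $\sigma_i^{\boldsymbol q}$, she draws a private uniform $U_i\in[0,1]$ and bids
$$\beta_{q_i}(R_i),\qquad R_i=\frac{k_i(v_i)+U_i}{n+1}.$$

Given the data, let $D_{i,k}=\Pr[k_i(v_i)=k]$, and let $H_i$ be the distribution function of $R_i$. The vectors $D_i$ are spacings of uniform order statistics, so they are independent and $\mathrm{Dirichlet}(1,\dots,1)$. Almost surely, $H_i$ is a piecewise linear, $(n+1)$-Lipschitz, increasing bijection of $[0,1]$.

The rivals' ranks are only approximately uniform. The next lemma shows that the resulting error does not grow with their number, and that it is smaller for rare events.

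**Lemma 3.1 (Rank concentration).** *Fix a bidder $i$ and a measurable $f:[0,1]^{m-1}\to[0,1]$. Let $y=\int f$ and $Y(f)=\mathbb E[f(R_{-i})\mid\text{data}]$. For every $z\ge1$,*
$$\Pr\Big[\big|\sqrt{Y(f)}-\sqrt y\big|>3\sqrt{z/n}\Big]\le2e^{-z}.$$

## 4 Fast Rates for Bayes–Nash Equilibria

Our first algorithm uses an oracle that solves the empirical game. The oracle sees only the first half of the data.

> **Algorithm 1: Rank-Anchored Nash Equilibrium (RANE)**
>
> 1. **Quantile estimation.** Build $\hat Q_1,\dots,\hat Q_m$ from the first half.
> 2. **Equilibrium computation.** Find $\boldsymbol q\in\mathcal M^m$ such that each $q_i$ maximizes $\hat V_i(\cdot,\boldsymbol q_{-i})$.
> 3. **Anchoring.** Build the rank maps from the second half and output $\sigma^{\boldsymbol q}$.

### 4.1 Error Decomposition and Best-Response Analysis

Fix a profile $\boldsymbol q$ and a bidder $i$. We drop her index, so that $q=q_i$. Let $x(b)$ and $p(b)$ be her true expected allocation and payment against $\sigma_{-i}^{\boldsymbol q}$. Put $\mathcal Z^X=x-\hat x$ and $\mathcal Z^P=p-\hat p$, and define
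$$e(b,b')=|\mathcal Z^X(b')-\mathcal Z^X(b)|+|\mathcal Z^P(b')-\mathcal Z^P(b)|,$$
$$\mu_l=\Delta\hat x_l+\Delta\hat p_l,\qquad \gamma_l(\boldsymbol q)=\frac{\hat Q(q_l)\Delta\hat x_l-\Delta\hat p_l}{1+\hat Q(q_l)}.$$
Monotonicity gives $\mu_l\ge0$ and $\sum_l\mu_l\le2$.

For $u\in\mathcal M$, let $\tau_u$ be the strategy that bids $\beta_u(F(v))$. Scalar functions act on vectors coordinatewise. With $u=H(q)$, set
$$\Psi(r)=\int_0^{H(r)}(1+Q(s))\,ds,\qquad \zeta=\max\Big\{\|H-F\circ\hat Q\|_\infty,\ \max_kD_k\Big\},$$
$$\mathcal E(\boldsymbol q)=\sup_{u'\in\mathcal M}\Big[\int_0^1e\big(\beta_u(s),\beta_{u'}(s)\big)\,ds-\frac1{8L}\sum_l\mu_l(u_l-u_l')^2\Big]\ \ge0 .$$

**Lemma 4.1 (Gap decomposition).** *For every $\boldsymbol q\in\mathcal M^m$ and $q'\in\mathcal M$,*
$$V_i(\tau_{H(q')},\sigma^{\boldsymbol q}_{-i})-V_i(\sigma^{\boldsymbol q})\le\underbrace{\langle\gamma(\boldsymbol q),\Psi(q)-\Psi(q')\rangle}_{\text{Term I: optimization}}+\underbrace{\mathcal E(\boldsymbol q)}_{\text{Term II: rivals' ranks}}+\underbrace{3\zeta^2/\lambda}_{\text{Term III: own quantiles}}.$$

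**Lemma 4.2 (Statistical terms).** *Let $1\le z\le n$, and let $\boldsymbol q$ be independent of the second half. Then $(\mathbb E\,\mathcal E(\boldsymbol q)^z)^{1/z}\le C\rho(n/z)$. Moreover, $\zeta\le5\sqrt{z/n}$ with probability at least $1-4e^{-2z}$.*

### 4.2 Statistical Guarantees for RANE

**Theorem 4.3.** *Let $\delta\in(0,1)$ and $z=\log(4m/\delta)$. In every monotone auction, under Assumption 2.1, the output of RANE satisfies, with probability at least $1-\delta$,*
$$\mathrm{Gap}_{\rm NE}\le C\Big(\rho(n/z)+\frac z{\lambda n}\Big).$$

An ex ante $\varepsilon$-BNE can therefore be learned from
$$O\Big(\Big[\min\Big\{\frac{KL}\varepsilon,\ \frac{\sqrt L}{\varepsilon^{3/2}},\ \frac1{\varepsilon^2}\Big\}+\frac1{\lambda\varepsilon}\Big]\log\frac m\delta\Big)$$
samples.

**Corollary 4.4 (Continuous bids).** *Suppose bids lie in $[0,1]$, each $X_i$ is nondecreasing in $b_i$, and $P_i=b_iX_i$ or $P_i=b_i$. Run RANE on the grid $\{0,1/n,\dots,1\}$. Under Assumption 2.1, with probability at least $1-\delta$, its gap against all deviations in $[0,1]$ is at most $C\big(L^{1/3}(z/n)^{2/3}+z/(\lambda n)\big)$.*

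### 4.3 Proof Sketch of Theorem 4.3

**Terms I and III.** The first-order conditions of the empirical equilibrium survive every increasing change of coordinates on $[0,1]$. Term I is therefore nonpositive, even though $\Psi$ is unknown. The error in the bidder's own quantiles appears only through its square, in Term III.

**The cancellation mechanism.** Term II involves only differences between the error at the prescribed bid and the error at the deviating bid. Suppose a deviation changes allocation and payment by $d$ on average. By Lemma 3.1, it gains about $\sqrt{d/n}$ from estimation error. It loses at least about $d^2/L$ to curvature. The largest possible net gain has order $L^{1/3}n^{-2/3}$.

The rate is slower than the $1/n$ of KL-regularized games because the curvature here controls only the cumulative distribution of bids. Moving every value to a nearby bid costs very little. Appendices A.1–A.4 give the full proof.

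## 5 Fast Rates for Coarse Correlated Equilibria

We do not claim that the oracle in RANE can be implemented efficiently. For CCE it can be replaced by projected gradient steps.

> **Algorithm 2: Rank-Anchored Gradient Play (RAGP)**
>
> 1. **Initialization.** Build each $\hat Q_i$ from the first half. Set $q_i^1=0$ and $\eta=\sqrt{K/(nT)}$.
> 2. **Self-play.** For $t=1,\dots,T$, draw independent uniform ranks $r_j^t$ and let $b_j^t=\beta_{q^t_j}(r_j^t)$. For every $i$ and $l$, compute
> $$g_{i,l}^t=\frac{\hat Q_i(q_{i,l}^t)\,\Delta X_{i,l}(\boldsymbol b_{-i}^t)-\Delta P_{i,l}(\boldsymbol b_{-i}^t)}{1+\hat Q_i(q^t_{i,l})},$$
> where $\Delta$ is the increment from own bid $l-1$ to $l$. Let $q_i^{t+1}$ be the Euclidean projection of $q_i^t-\eta g_i^t$ onto $\mathcal M$.
> 3. **Anchoring.** Build the rank maps from the second half and output the uniform mixture of $\sigma^{\boldsymbol q^1},\dots,\sigma^{\boldsymbol q^T}$.

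Each round uses $m(K+1)$ evaluations of the auction and $m$ isotonic regressions.

### 5.1 Theoretical Guarantees of RAGP

The following lemma is a version of the potential argument of Kumar, Schneider and Sivan (2024).

**Lemma 5.1 (Regret in unknown coordinates).** *Let $\Psi:[0,1]\to[0,2]$ be nondecreasing and $2(n+1)$-Lipschitz. For every bidder and every $q'\in\mathcal M$,*
$$\frac1T\sum_{t=1}^T\langle g^t,\Psi(q^t)-\Psi(q')\rangle\le18\sqrt{Kn/T}.$$

**Theorem 5.2.** *In the setting of Theorem 4.3, the output of RAGP satisfies, with probability at least $1-\delta$,*
$$\mathrm{Gap}_{\rm CCE}\le C\Big(\sqrt{\frac{Kn}T}+\rho(n/z)+\frac z{\lambda n}\Big).$$
*For $T\ge Kn^3$, this is the rate of Theorem 4.3.*

### 5.2 Proof Sketch of Theorem 5.2

In the analysis of Chen and Zhang (2026), correlation prevents the cancellation and the CCE bound falls back to $n^{-1/2}$. We avoid this loss by working with each product profile in the mixture separately. Lemmas 4.1 and 4.2 do not require $\boldsymbol q$ to be an equilibrium, so the curvature in each round absorbs that round's error. Only the average of Term I remains, and Lemma 5.1 controls it. Appendix A.5 gives the details.

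## 6 Lower Bounds

The following results allow randomized learners and arbitrary mixed strategies, including non-monotone ones. Ties are broken uniformly.

**Theorem 6.1.** *There are absolute constants $c,K_0$ such that the following hold for every $n\ge1$ and every learner.*

*(a) Consider the two-bidder all-pay auction with bids $\{0,1/K,\dots,1\}$, where $K\ge K_0$, and let $L\ge4$. For some common value distribution satisfying Assumption 2.1 with $\lambda=1$, we have $\mathrm{Gap}_{\rm NE}>c\rho(n)$ with probability at least $1/4$.*

*(b) Consider the two-bidder first-price auction with bids in $[0,1]$. For some common value density between $1/2$ and $3/2$ on $[0,1]$, we have $\mathrm{Gap}_{\rm NE}>cn^{-2/3}$ with probability at least $1/4$.*

Dummy bidders extend part (a) to any $m$, and $\rho(n)\ge1/n$. For fixed $\lambda$, $m$ and $\delta<1/4$, the minimax rate over monotone auctions is therefore $\Theta(\rho(n))$, uniformly in $n$, $K\ge K_0$ and $L\ge4$.

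**Proof sketch.** With identically distributed values, an approximate equilibrium allocates the item almost efficiently. It also nearly satisfies the envelope identity of Myerson (1981). Together these facts force the strategies to encode the local shape of the value density, which a small sample cannot reveal. Appendix A.6 gives the proof.

The fast rate needs the average over the bidder's own value.

**Proposition 6.2.** *There is a two-bidder monotone auction with $K=1$ with the following property. For every learner there are densities between $1/2$ and $3/2$ on $[0,1]$ under which, with probability at least $1/4$, some bidder has a value at which a deviation gains more than $c/\sqrt n$.*

## 7 Related Work

**Learning equilibria from value samples.** Fu and Lin (2020) is the closest work, and Fu and Lin (2025) extend its approach to Bayes correlated equilibria. Their guarantees need no densities and hold at every value. To our knowledge they also give the best previous bounds for the ex ante problem under Assumption 2.1. Balcan, Sandholm and Vitercik (2019) and Pieroth and Sandholm (2024) estimate the gains from deviating from given strategies. Tao and Xu (2026) derive convergence of equilibria from posterior contraction. Our analysis avoids estimating utilities to the target accuracy.

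**Fast rates in regularized games.** Zhang, Chen and Jiang (2026) prove fast rates for KL-regularized zero-sum games through stability of the equilibrium. Chen and Zhang (2026) handle general-sum games through cancellation, which needs neither stability nor uniqueness. Lemma 4.1 adapts their idea. The view that private information smooths best responses goes back to Harsanyi (1973).

**Learning to bid.** For one bidder facing a fixed distribution of competing bids, Achddou, Cappé and Garivier (2021) obtain regret close to $T^{1/3}$ under a regularity condition on that distribution. Kumar, Schneider and Sivan (2024) use concavity in thresholds to obtain logarithmic regret with finitely many bids. In our problem the competing bids are themselves chosen by the learner, and they need not be regular. The balance between square-root noise and quadratic loss is familiar from cube-root asymptotics (Kim and Pollard, 1990).

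**Ranks and deviations in auction theory.** Hartline, Kleinberg and Malekian (2011) and Hartline and Taggart (2019) use sample ranks to design mechanisms, relying on the rank being uniform on average over the samples. We keep the mechanism fixed and need a guarantee conditional on one dataset, which Lemma 3.1 supplies. Our lower bound uses deviations to a rival's bid distribution, a device from price-of-anarchy proofs (Feldman et al., 2013).

## 8 Discussion

Several questions remain. Our lower bounds concern BNE, so a faster rate for CCE is not excluded. Proposition 6.2 rules out fast interim rates for the whole class, but particular formats may admit them. The lower bound on the density enters only through Term III, and we do not know the optimal rate when supports have gaps. Finally, the threshold formulation relies on one-dimensional, independent values.

## 9 Conclusion

With bounded densities, the worst-case sample complexity of an ex ante Bayes–Nash equilibrium in monotone auctions is $\Theta(\varepsilon^{-3/2})$, up to a logarithm in the number of bidders. The same is true of the two-bidder first-price auction itself. The improvement over $\varepsilon^{-2}$ comes from cancellation of first-order errors, with private values providing the curvature.

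## Appendix A: Proofs

We write $\|\xi\|_z=(\mathbb E|\xi|^z)^{1/z}$ for a random variable $\xi$.

### A.1 Proof of Lemma 3.1 and a Maximal Inequality

We use a standard fact (Ledoux, 2001, Chapter 2). On a compact connected Riemannian manifold with Ricci curvature at least $a>0$, every 1-Lipschitz function $G$ satisfies $\Pr[|G-\mathbb EG|\ge t]\le2e^{-at^2/2}$ under the normalized volume measure.

**Step 1: Lifting to spheres.** We can realize $D_{j,k}=|\omega_{j,k}|^2$, where the $\omega_j$ are independent and uniform on the unit sphere of $\mathbb C^{n+1}$. A product of these $(2n+1)$-dimensional spheres has Ricci curvature $2n$, whatever the number of factors.

Let $\bar f(\boldsymbol k)$ be the average of $f$ over the box $\prod_{j\ne i}[k_j/(n+1),(k_j+1)/(n+1)]$. Then
$$Y=\sum_{\boldsymbol k}\bar f(\boldsymbol k)\prod_{j\ne i}|\omega_{j,k_j}|^2,\qquad \mathbb EY=y.$$

**Step 2: Bounding the gradient.** Fix $\omega$, draw $\boldsymbol k\sim\bigotimes_jD_j$, and put $f_j(k)=\mathbb E[\bar f(\boldsymbol k)\mid k_j=k]$. The spherical gradient of $Y$ in $\omega_j$ has coordinates $2(f_j(k)-Y)\omega_{j,k}$. Its squared norm is $4\operatorname{Var}f_j(k_j)$.

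By independence, the variables $f_j(k_j)-Y$ are projections of $\bar f-Y$ onto mutually orthogonal subspaces. Hence
$$|\nabla Y|^2=4\sum_j\operatorname{Var}f_j(k_j)\le4\operatorname{Var}\bar f(\boldsymbol k)\le4Y.$$
It follows that $\sqrt{Y+\epsilon}$ is 1-Lipschitz for every $\epsilon>0$, and so is $G=\sqrt Y$.

**Step 3: Concentration.** We obtain $\Pr[|G-\mathbb EG|\ge t]\le2e^{-nt^2}$, and thus $\operatorname{Var}G\le2/n$. Since $\mathbb EG^2=y$, we have $0\le\sqrt y-\mathbb EG\le\sqrt{2/n}$. Taking $t=\sqrt{z/n}$ proves the lemma. ∎

**Lemma A.1.** *Let $0=f_0\le f_1\le\dots\le f_J\le1$ be fixed functions with integrals $y_j$. For $\kappa\in(0,1]$ and $z\ge1$,*
$$\Big\|\max_j\big(|Y(f_j)-y_j|-\kappa y_j\big)\Big\|_z\le\frac{Cz}{\kappa n}.$$

*Proof.* Interpolate linearly to obtain a nondecreasing family $(g_t)_{0\le t\le y_J}$ with $\int g_t=t$ and $g_{y_j}=f_j$ almost everywhere. Null sets do not affect $Y$, because the ranks have densities. Put $g_t=g_{y_J}$ for $t>y_J$, and let $Z(t)=Y(g_t)-\int g_t$. For $s<t$, Lemma 3.1 applied to $g_t-g_s$ gives, with probability at least $1-2e^{-z}$,
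$$|Z(t)-Z(s)|\le6\sqrt{(t-s)z/n}+9z/n. \tag{2}$$

Fix $a\ge z/n$, and let $N\ge0$ be the least integer with $2^N\ge\sqrt{an/z}$. For $j=0,\dots,N$, apply (2) with $z+j$ in place of $z$ to each of the $2^j$ dyadic subintervals of $[0,a]$. The total failure probability is at most $2e^{-z}\sum_j(2/e)^j\le8e^{-z}$.

If $t$ is a multiple of $a2^{-N}$ in $[0,a]$, then $[0,t]$ is a union of at most one interval from each level. Therefore
$$|Z(t)|\le\sum_{j=0}^N\Big(6\sqrt{\frac{a2^{-j}(z+j)}n}+\frac{9(z+j)}n\Big)\le C\sqrt{\frac{az}n},$$
where we used $z+j\le z(1+j)$ and $(N+1)^2\le6\sqrt{an/z}$. Both $Y(g_t)$ and $\int g_t$ are nondecreasing, so moving between grid points adds at most $a2^{-N}\le\sqrt{az/n}$. Thus $\sup_{t\le a}|Z(t)|\le C\sqrt{az/n}$.

Apply this bound for every $k\ge0$, with $a_k=2^kz/(\kappa^2n)$ and with $z+k$ in place of $z$. This is allowed because $a_k\ge(z+k)/n$. Put $a_{-1}=0$. Outside an event of probability $13e^{-z}$, every $t\in[a_{k-1},a_k]$ satisfies
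$$|Z(t)|-\kappa t\le\frac z{\kappa n}\Big(C\sqrt{2^k(1+k)}-2^{k-1}\mathbf 1\{k\ge1\}\Big)\le\frac{C'z}{\kappa n}.$$
The maximum in the lemma is nonnegative, and this tail bound holds for all $z\ge1$. Integrating the tail gives the moment bound. ∎

### A.2 Proof of Lemma 4.1

Put $u=H(q)$ and $u'=H(q')$. All utilities below are taken against $\sigma^{\boldsymbol q}_{-i}$.

**Step 1: Replacing ranks by quantiles.** We have
$$V_i(\tau_u)-V_i(\sigma_i^{\boldsymbol q})=\sum_l\mathbb E\big[(\mathbf 1\{F(v)>u_l\}-\mathbf 1\{R>q_l\})(v\Delta x_l-\Delta p_l)\big].$$
The two indicators have the same mean $1-u_l$. They differ only when $k(v)=k$, where $k$ is chosen so that $q_l\in[k/(n+1),(k+1)/(n+1)]$. This event has probability $D_k$ and confines $v$ to an interval of length at most $D_k/\lambda$. The $l$-th summand is therefore at most $\Delta x_l\,\zeta^2/\lambda$, and the sum is at most $\zeta^2/\lambda$.

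**Step 2: Separating the estimation error.** Write $x=\hat x+\mathcal Z^X$ and $p=\hat p+\mathcal Z^P$. Since $0\le Q\le1$,
$$V_i(\tau_{u'})-V_i(\tau_u)\le\sum_l\int_{u_l'}^{u_l}\big(Q(s)\Delta\hat x_l-\Delta\hat p_l\big)\,ds+\int_0^1e\big(\beta_u(s),\beta_{u'}(s)\big)\,ds. \tag{3}$$

**Step 3: Extracting curvature.** Let $a_l=\hat Q(q_l)$. For every $v$, direct expansion gives
$$v\Delta\hat x_l-\Delta\hat p_l=(1+v)\gamma_l+\mu_l\frac{v-a_l}{1+a_l}. \tag{4}$$
The normalization by $1+a_l$ in $\gamma_l$ is what makes the payment increment appear in $\mu_l$. Substitute (4) into (3) with $v=Q(s)$. The first part of (4) contributes exactly Term I.

For the second part, let $\hat u_l=F(a_l)$. Since $a_l$ lies in the support, $a_l=Q(\hat u_l)$, and also $|u_l-\hat u_l|\le\zeta$. Split the integral at $\hat u_l$. The slope bounds on $Q$ and the inequality $1\le1+a_l\le2$ give
$$\int_{u_l'}^{u_l}\frac{Q(s)-a_l}{1+a_l}\,ds\le\frac{\zeta^2}{2\lambda}-\frac{(u_l'-\hat u_l)^2}{4L}\le\frac{\zeta^2}\lambda-\frac{(u_l-u_l')^2}{8L}.$$
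The last step uses $(u_l'-\hat u_l)^2\ge\frac12(u_l-u_l')^2-\zeta^2$ and $L\ge\lambda$.

Multiply by $\mu_l$ and sum. The right side of (3) is then at most Term I plus $\mathcal E(\boldsymbol q)+2\zeta^2/\lambda$. Adding Step 1 completes the proof. ∎

### A.3 Proof of Lemma 4.2

Condition on $\boldsymbol q$ and on bidder $i$'s second-half samples. This fixes $u$ and $\mu$, and leaves the law of the rivals' spacings unchanged. For $f_b(\boldsymbol r)=X_i\big(b,(\beta_{q_j}(r_j))_{j\ne i}\big)$ we have $x(b)=Y(f_b)$ and $\hat x(b)=\int f_b$. Payments have the same representation.

**Step 1: Bounds that do not involve $K$.** Let $\mu(b,b')$ be the sum of $\mu_l$ over $\min(b,b')<l\le\max(b,b')$. Define
$$S_\kappa(b)=\max_{b'}\big[e(b,b')-\kappa\mu(b,b')\big].$$
Because the auction is monotone, Lemma A.1 applies to the families $(f_{b+j}-f_b)_j$ and $(f_b-f_{b-j})_j$, and to their analogues for payments. Adding the four bounds gives $\|S_\kappa(b)\|_z\le Cz/(\kappa n)$ for each fixed $b$.

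Level $l$ lies between $\beta_u(s)$ and $\beta_{u'}(s)$ for a set of $s$ of measure $|u_l-u_l'|$. Hence
$$\mathcal E\le\int_0^1S_\kappa(\beta_u(s))\,ds+\sum_l\mu_l\sup_{0\le d\le1}\Big(\kappa d-\frac{d^2}{8L}\Big).$$
The bid $\beta_u(s)$ is fixed by our conditioning. Minkowski's inequality therefore yields
$$\|\mathcal E\|_z\le\frac{Cz}{\kappa n}+2\min\{\kappa,2L\kappa^2\}.$$
Choosing $\kappa=(z/(Ln))^{1/3}$ gives $CL^{1/3}(z/n)^{2/3}$. Choosing $\kappa=\sqrt{z/n}$ gives $C\sqrt{z/n}$.

**Step 2: The bound for few bids.** Let
$$\xi_l=\big|\sqrt{\Delta x_l}-\sqrt{\Delta\hat x_l}\big|+\big|\sqrt{\Delta p_l}-\sqrt{\Delta\hat p_l}\big|.$$
Lemma 3.1 gives $\|\xi_l^2\|_z\le Cz/n$, and we have $e(l-1,l)\le2\xi_l\sqrt{\mu_l}+\xi_l^2$. By the triangle inequality for $e$,
$$\mathcal E\le\sum_l\sup_{0\le d\le1}\Big(e(l-1,l)\,d-\frac{\mu_ld^2}{8L}\Big)\le9L\sum_l\xi_l^2.$$
Thus $\|\mathcal E\|_z\le CKLz/n$.

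**Step 3: Own quantiles.** The Dvoretzky–Kiefer–Wolfowitz inequality states that an empirical distribution function is uniformly within $t$ of the true one with probability at least $1-2e^{-2nt^2}$ (Massart, 1990). Apply it to both halves with $t=\sqrt{z/n}$. Then $H$ and $F\circ\hat Q$ are both within $t+1/n$ of the identity. Each $D_k$ is the increment of $H$ over an interval of length $1/(n+1)$. Hence $\zeta\le2t+3/n\le5t$. ∎

### A.4 Proof of Theorem 4.3 and Corollary 4.4

We may assume $z\le n$, since every gap is at most 2.

**Step 1: Threshold deviations suffice.** Because $x$ is nondecreasing, the smallest maximizer of $vx(b)-p(b)$ is nondecreasing in $v$. Since $H$ is an increasing bijection, some best response equals $\tau_{H(q')}$ almost everywhere, with $q'\in\mathcal M$. The same argument applies against a mixture of profiles.

**Step 2: Feasible directions.** Let $q,q'\in\mathcal M$, let $\Psi$ be nondecreasing, and let $a(\cdot)$ be positive. Define $d_l=a(q_l)(\Psi(q_l')-\Psi(q_l))$. We check the constraints that are tight at $q$:

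- If $q_l=q_{l+1}$, then $d_l\le d_{l+1}$.
- If $q_1=0$, then $d_1\ge0$.
- If $q_K=1$, then $d_K\le0$.

Hence $q+\epsilon d\in\mathcal M$ for all small $\epsilon>0$.

**Step 3: Term I is nonpositive.** Take $a=1/(1+\hat Q)$. By (1), the derivative of $\hat V_i$ in direction $d$ is $\langle\gamma,\Psi(q)-\Psi(q')\rangle$. It is nonpositive because $q$ maximizes $\hat V_i(\cdot,\boldsymbol q_{-i})$.

**Step 4: Final bound.** By Lemma 4.2 and Markov's inequality for the $z$-th moment, $\mathcal E\le C\rho(n/z)$ except with probability $e^{-z}$. Also $\zeta^2\le25z/n$ except with probability $4e^{-2z}\le e^{-z}$. Lemma 4.1 and a union bound over bidders prove the theorem.

For the corollary, round a deviation $b\in[0,1]$ up to the grid. This does not lower the allocation and raises the bid by at most $1/n$. Utility therefore falls by at most $1/n$ under all-pay rules, and also under winner-pays-bid rules when $b\le v$. In the remaining case, bidding 0 is at least as good as bidding $b$. ∎

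### A.5 Proof of Lemma 5.1 and Theorem 5.2

**Step 1: The potential.** Define
$$\Phi(q)=\sum_l\int_{q_l'}^{q_l}\big(\Psi(r)-\Psi(q_l')\big)\,dr.$$
This function is convex, takes values in $[0,2K]$, and has gradient $\Psi(q)-\Psi(q')$. By Step 2 of Appendix A.4, $-\nabla\Phi(q^{t+1})$ is a feasible direction at $q^{t+1}$. Optimality of the projection, followed by convexity, gives
$$\eta\langle g^t,\nabla\Phi(q^{t+1})\rangle\le\langle q^t-q^{t+1},\nabla\Phi(q^{t+1})\rangle\le\Phi(q^t)-\Phi(q^{t+1}).$$

Monotonicity of the auction gives $\|g^t\|_2\le\|g^t\|_1\le2$, so $\|q^{t+1}-q^t\|_2\le2\eta$. Therefore
$$\langle g^t,\nabla\Phi(q^t)-\nabla\Phi(q^{t+1})\rangle\le8(n+1)\eta\le16n\eta.$$
After telescoping, the average in Lemma 5.1 is at most $2K/(\eta T)+16n\eta=18\sqrt{Kn/T}$. This proves the lemma.

**Step 2: Sampling noise.** Again assume $z\le n$, and condition on the data. The function $\Psi$ of Section 4.1 is then fixed and satisfies the hypotheses of Lemma 5.1. The conditional mean of $g^t$ given the earlier rounds is $\gamma(\boldsymbol q^t)$.

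For each fixed $y\in2\mathcal M$, the sum $\sum_t\langle\gamma(\boldsymbol q^t)-g^t,\Psi(q^t)-y\rangle$ is a martingale with increments bounded by 8. It is affine in $y$, and $2\mathcal M$ has $K+1$ vertices. By Azuma's inequality, its maximum over $y$ is at most $8\sqrt{2T(z+\log(K+1))}$, except with probability $e^{-z}$. Since $\Psi(q')\in2\mathcal M$, the average of Term I is at most $C\sqrt{Kn/T}$ for all $q'$ simultaneously.

**Step 3: Final bound.** The iterates are independent of the second half. Lemma 4.2 and Minkowski's inequality give $\|T^{-1}\sum_t\mathcal E(\boldsymbol q^t)\|_z\le C\rho(n/z)$. Average Lemma 4.1 over $t$ and finish as in Appendix A.4. The total failure probability is at most $3me^{-z}\le\delta$. ∎

### A.6 Proof of Theorem 6.1

We prove both parts together. In (a), put $w=\max\{2/L,\,1/(2\sqrt n)\}\le1/2$. In (b), put $w=1$ and $K=\infty$. Define
$$\varepsilon=c\min\Big\{\frac K{wn},\ (wn^2)^{-1/3}\Big\},\qquad h_0=C_1\Big(\sqrt{\varepsilon/w}+\frac1K\Big).$$
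Then $\varepsilon\ge c\rho(n)/2$ in (a) and $\varepsilon=cn^{-2/3}$ in (b). In both cases $\varepsilon\le\varepsilon/w\le3c$.

We fix a large constant $C_1$ first, and then take $K_0$ large and $c$ small, so that in particular $h_0\le1/4$. Let $J=\lfloor1/(4h_0)\rfloor$ and $h=1/(4J)\in[h_0,2h_0]$.

**The hard distributions.** A bidder of type $t\in[0,1]$ has value $1-w+wt$. Divide $[1/2,1]$ into blocks $B_1,\dots,B_J$ of length $2h$, and let $I_j$ be the left half of $B_j$. Let $\chi_j$ equal $1$ on the left half of $I_j$, $-1$ on its right half, and $0$ elsewhere. For $\theta\in\{\pm1\}^J$, both bidders have type density
$$f_\theta=1+a\sum_j\theta_j\chi_j,\qquad a=\min\Big\{\frac12,\frac1{20\sqrt{nh}}\Big\}.$$
The value density lies in $[1/(2w),3/(2w)]$, as required.

Fix a profile $\sigma$. When the types are $t$ and $s$, let $A(t,s)$ be bidder 1's winning probability and $\pi(t,s)$ her expected utility. The misallocation probability is $N(t,s)=|A(t,s)-\mathbf 1\{t>s\}|$. Put $\nu=\iint N$. None of these quantities depends on $\theta$.

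In Steps 1–3, suppose that $\mathrm{Gap}_{\rm NE}(\sigma)\le\varepsilon$ under $f_\theta$.

**Step 1: The allocation is almost efficient.** Let $Q$ be the value quantile function and $G_1,G_2$ the distribution functions of the bids. For a bidder facing $G$, define a benchmark payoff at quantile $u$. It is $Q(u)u-G^{-1}(u)$ in (a), and $(Q(u)-G^{-1}(u))u$ in (b).

Let $\mathrm{OPT}=2\int Q(u)u\,du$ be the optimal welfare, and let $\mathrm{Rev}$ be the revenue of $\sigma$. The two integrated benchmarks sum to $\mathrm{OPT}-\mathrm{Rev}$ in (a). In (b) they sum to
$$\mathrm{OPT}-\int_0^1\Big(1-\frac{G_1^2+G_2^2}2\Big)\ge\mathrm{OPT}-\int_0^1(1-G_1G_2)=\mathrm{OPT}-\mathrm{Rev}.$$

We claim that each best-response value is at least the integrated benchmark minus $3w/K^2$. In (b), bid slightly above $G^{-1}(u)$ if this is below $Q(u)$, and bid 0 otherwise. In (a), consider a bid $b$ of mass $\alpha$ under $G$. The quantiles with $G^{-1}(u)=b$ form an interval, with midpoint $\bar u$, say. There are three cases.

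- If $b=1$, bidding 0 achieves the benchmark.
- If $b<1$ and $\alpha>4/K$, bid $b+1/K$. Since $Q\ge1/2$, this exceeds the integrated benchmark on the interval by at least $\alpha^2/4-\alpha/K>0$.
- Otherwise bid $b$, which wins with probability $\bar u$. Since $Q$ is $2w$-Lipschitz, the shortfall on the interval is $\int Q(u)(u-\bar u)\,du\le w\alpha^3/6\le3w\alpha/K^2$.

Summing over bids proves the claim. The actual utilities sum to $W-\mathrm{Rev}$, where $W$ is the welfare of $\sigma$. Therefore
$$\frac w4\iint|t-s|\,N(t,s)\,dt\,ds\le\mathrm{OPT}-W\le2\varepsilon+\frac{6w}{K^2}.$$
For every $\tau>0$ we have $\nu\le2\tau+\tau^{-1}\iint|t-s|N$. Optimizing $\tau$ gives
$$\nu\le8\sqrt{\varepsilon/w}+14/K\le14h/C_1. \tag{5}$$

**Step 2: An approximate envelope identity.** Let $\phi_j$ be the tent function of height 1 on $B_j$, so that $\phi_j'=1/h$ on $I_j$. Define the linear functional
$$\Lambda_j(f)=\iint\big[\pi(t,s)\phi_j'(t)+wA(t,s)\phi_j(t)\big]f(s)\,ds\,dt.$$

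Let $\pi(t)$ and $x(t)$ be bidder 1's utility and allocation averaged over $s\sim f_\theta$. Let $U(t)$ be the supremum of her utility over bids, defined for all real $t$. It is convex, with right derivative $U'\in[0,w]$. Her regret $r=U-\pi$ is nonnegative, and $\int_0^1r\le2\varepsilon$ because $f_\theta\ge1/2$.

Any type can imitate type $t$, so
$$U(t\pm\tau)\ge U(t)-r(t)\pm\tau wx(t). \tag{6}$$
By convexity, $|wx(t)-U'(t)|\le r(t)/\tau+U'(t+\tau)-U'(t-\tau)$. Integrating with $\tau=\sqrt{\varepsilon/w}$ gives
$$\int_0^1|wx-U'|\le2\varepsilon/\tau+2\tau w=4\sqrt{\varepsilon w}.$$
Integration by parts shows that $\Lambda_j(f_\theta)=-\int r\phi_j'+\int(wx-U')\phi_j$. Since $h\ge\sqrt{\varepsilon/w}$,
$$\sum_j|\Lambda_j(f_\theta)|\le2\varepsilon/h+4\sqrt{\varepsilon w}\le6\sqrt{\varepsilon w}. \tag{7}$$

**Step 3: The identity is sensitive to the density.** Let $\bar b(t)$ be bidder 1's mean bid. Her gain from winning is $g(t)=1-w+wt$ in (a) and $g(t)=t-\bar b(t)$ in (b). In both formats, $\pi(t,s)$ equals $g(t)\mathbf 1\{t>s\}$, plus a function of $t$ alone, plus an error of absolute value at most $N(t,s)$.

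With $g_0=1/30$, we claim that
$$\int_{1/2}^1(g_0-g)_+\le4\varepsilon+3\nu. \tag{8}$$
In (a) the left side is zero. In (b), inequality (6) and $U\ge0$ give $U(1/2)\ge-r(t)+(1/2-t)x(t)$ for $t\in[0,1/2]$. On this range $x(t)\ge t-\frac32\int N(t,s)\,ds$. Averaging over $t$ yields $U(1/2)\ge\frac1{24}-4\varepsilon-\frac32\nu$, which is at least $g_0$ for small $c$.

For $t\ge1/2$, it follows that
$$g_0-r(t)\le\pi(t)\le g(t)\int_0^tf_\theta+\tfrac32\int N(t,s)\,ds.$$
Since $\int_0^tf_\theta\in[1/2,1]$, we get $(g_0-g(t))_+\le2r(t)+3\int N(t,s)\,ds$. This proves (8).

The function $t\mapsto\int_0^t\chi_j$ is a tent supported on $I_j$, with height $h/2$ and area $h^2/4$. Functions of $t$ alone contribute nothing to $\Lambda_j(\chi_j)$, because $\int\chi_j=0$. Dropping the nonnegative contribution of $w\mathbf 1\{t>s\}\phi_j$ gives
$$\Lambda_j(\chi_j)\ge\frac{g_0h}4-\frac12\int_{I_j}(g_0-g)_+-\frac2h\iint_{B_j\times B_j}N.$$
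Define $d_j=(g_0h/4-\Lambda_j(\chi_j))_+$, which depends only on $\sigma$. By (8),
$$\sum_jd_j\le2\varepsilon+3\nu/h. \tag{9}$$

**Step 4: Testing each sign.** We finish with an argument of Assouad type. For an arbitrary pair $(\sigma,\theta)$, call block $j$ *bad* if
$$|\Lambda_j(f_\theta)|+ad_j\ge ag_0h/4.$$
Let $\theta'$ differ from $\theta$ only in coordinate $j$. By linearity, the left sides for $\theta$ and $\theta'$ sum to at least $2a\Lambda_j(\chi_j)+2ad_j\ge ag_0h/2$. For every $\sigma$, block $j$ is therefore bad for at least one of the two.

We have $\mathrm{KL}(f_\theta\|f_{\theta'})\le\int(f_\theta-f_{\theta'})^2/f_{\theta'}\le8a^2h$. The dataset contains $4n$ values, so Pinsker's inequality bounds the total variation distance between its two laws by $4a\sqrt{nh}\le1/5$. For uniform $\theta$ and the learner's output $\sigma$, the expected fraction of bad blocks is thus at least $2/5$.

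On the other hand, when $\mathrm{Gap}_{\rm NE}\le\varepsilon$, inequalities (7) and (9) bound the fraction of bad blocks by
$$\frac{16}{g_0}\Big(\frac{6\sqrt{\varepsilon w}}a+2\varepsilon+\frac{3\nu}h\Big).$$
By (5), the last term is small when $C_1$ is large. The definition of $\varepsilon$ gives $\varepsilon wnh\le2C_1(c^{3/2}+c)$, and
$$\sqrt{\varepsilon w}/a\le2\sqrt{3c}+20\sqrt{\varepsilon wnh}.$$
The other two terms are therefore small when $c$ is small. Choose the constants so that the fraction is at most $1/10$.

Then $\Pr[\mathrm{Gap}_{\rm NE}>\varepsilon]\ge2/5-1/10>1/4$ on average over $\theta$, and hence for some $\theta$. ∎

### A.7 Proof of Proposition 6.2

Bids are 0 or 1. Let $X_2=b_2$, $P_2=b_2/2$, $X_1=b_1(1-b_2)$ and $P_1=b_1/4$. Bidder 1 has a uniform value. With $a=1/(4\sqrt n)$, bidder 2 has one of the densities
$$f_\pm=1\pm a\big(\mathbf 1_{[0,1/4]}-\mathbf 1_{[3/4,1]}\big).$$
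By Pinsker's inequality, the two laws of the dataset are within total variation distance $2a\sqrt n=1/2$.

Suppose that one profile has regret at most $a/100$ at every value under both densities. Then bidder 2 bids 0 with probability at least $2/3$ on $[0,3/8]$ and at most $1/3$ on $[5/8,1]$. Her overall probabilities $x_\pm$ of bidding 0 therefore satisfy $x_+-x_-\ge a/6$ and $x_++x_-\ge1/2$.

Consider bidder 1 with value $v=1/(2(x_++x_-))\in[1/4,1]$. Her advantage from bidding 1 is
$$vx_\pm-\tfrac14=\pm\tfrac v2(x_+-x_-).$$
Whatever mixture she plays, her two regrets sum to at least $a/48$, a contradiction. No profile works for both densities, so the learner fails with probability at least $1/4$ under one of them. ∎
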